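# Sequential Design with Mutual Information: A 94% Guarantee for MICE with Large Designs on Fine Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

The MICE algorithm of Beck and Guillas selects the runs of a computer experiment one at a time. Its existing guarantee is a fraction $1-1/e\approx0.632$ of the optimal mutual information, less several penalties. We raise this fraction to $0.94$ for large designs. The setting is a Gaussian process with known mean and continuous correlation function on a compact set without isolated points, with two fixed positive nuggets included in the predictive variances. Suppose that the correlation function is known, or estimated with uniform error $o(1/M)$, where $M$ is the design size. Then, for each sufficiently large $M$ and every sufficiently fine grid, MICE attains at least 94% of the optimum. The best constant valid in this limit for all correlation functions lies between $0.941$ and $0.945$. For every $M$, on fine grids, we also remove the penalty for unequal nuggets, and reduce the penalty for an estimation error $\alpha$ from order $\alpha^2M^7$ to order $\alpha^2M^4$.

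## 1 Introduction

An expensive simulator is commonly replaced by a Gaussian process (GP) emulator, whose quality depends on the inputs at which the simulator has been run. Caselton and Zidek [2] proposed choosing sites that maximize the mutual information between the sampled and unsampled parts of a grid. Krause, Singh and Guestrin [8] showed that on a fine grid a greedy search comes arbitrarily close to a fraction $1-1/e$ of the optimum. Their proof follows the analysis of submodular functions by Nemhauser, Wolsey and Fisher [10].

Beck and Guillas [1] adapted this search to computer experiments. Their algorithm, MICE, uses a nugget $\tau^2$ for the design, a second nugget $\tau_s^2$ for its complement, and estimated correlation functions. If the estimates have uniform error at most $\alpha$, their Theorem 2 states that, on a suitable grid, the design $D_M$ of size $M$ satisfies

$$
MI(D_M)\ge\Big(1-\frac1e\Big)\Big(OPT-M\varepsilon-\frac{2\alpha^2}{\sigma^2\tau^2}M^4(1+M^{3/2})^2-M^{7/2}\frac{|\tau_s^2-\tau^2|}{\tau_s^2}\Big). \tag{1}
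$$

The factor $1-1/e$ also appears in the analysis of GP information gain [12], and in recent work on sensor placement [3] and pivoted factorizations [6]. Better factors are known when the objective has small curvature [4], and Sharma et al. [11] used this for Gaussian kernels. On a grid that is being refined, however, the gain of one point given all the others tends to zero. The curvature then tends to one, and the factor returns to $1-1/e$. Wynn [13] proved that maximum-variance selection is asymptotically D-optimal, but for regression with finitely many parameters. We know of no published constant above $1-1/e$ for general continuous correlation functions.

Here we show that, in the setting of Section 2 and with a known or sufficiently accurate correlation function, the worst-case constant for large designs on fine grids is between $0.941$ and $0.945$. Neither stationarity nor differentiability is assumed.

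The classical proof compares each greedy point with the points of an optimal design. We also compare it with the points that the algorithm selects *later*. This limits how quickly the eigenvalues of the posterior precision can grow. The two comparisons are then combined with explicit weights. Choosing such weights is in the spirit of factor-revealing programs [7], and Eghbali et al. [5] reduced spectral objectives to scalar inequalities in the different setting of online design.

Section 2 fixes the model. Section 3 gives the bound for maximum-variance designs, and Section 4 carries it over to MICE. Section 5 shows how little room is left for improvement, and Section 6 concludes. The appendix contains the proofs.

## 2 Gaussian process modeling with a nugget

Throughout, $\mathcal X\subset\mathbb R^p$ is nonempty, compact and without isolated points. The process $Y$ is Gaussian, with variance $\sigma^2$ and continuous correlation function $K$. Its mean is known, as in the proof of (1). The nuggets $\tau^2$ and $\tau_s^2$ are positive, and logarithms are natural.

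Let $Z(x)$ be $Y(x)$ plus independent Gaussian noise of variance $\sigma^2\tau^2$. Given $Z$ on a finite set $G$, the variance of $Z(x)$ at a new point is $\sigma^2(\tau^2+q_G(x;K,\tau))$, where

$$
q_G(x;K,\tau)=1-k_G(x)^T(K_G+\tau^2I)^{-1}k_G(x).
$$

Here $K_G$ is the correlation matrix of $G$, and $k_G(x)$ contains the correlations between $x$ and $G$. We write $q_G(x)$ when the true $K$ and the nugget $\tau^2$ are used.

A *grid* of mesh width $\delta$ is a finite set $F\subset\mathcal X$ that comes within $\delta$ of every point of $\mathcal X$. For $D\subset F$, define

$$
MI(D)=I(Z_D;Z_{F\setminus D}),\qquad OPT=\max_{D\subset F,\ |D|=M}MI(D).
$$

Both quantities always refer to the true $K$. We also use

$$
f(D)=\log\det(I+\tau^{-2}K_D),\qquad \Gamma_M=\max_{D\in\mathcal X^M}f(D),
$$

where repeated points are allowed in the maximum.

## 3 Sequential design by maximum variance

The ALM algorithm repeatedly selects a point of largest predictive variance. We need an approximate version of this rule. Write $D_t=(x_1,\dots,x_t)$. For $\eta\ge0$, call $x_1,\dots,x_M$ an *$\eta$-greedy* sequence if

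$$
(1+\eta)\,q_{D_t}(x_{t+1})\ge\max_{x\in\mathcal X}q_{D_t}(x),\qquad 0\le t<M.
$$

**Theorem 1.** *In the setting of Section 2, every $\eta$-greedy sequence satisfies*

$$
f(D_M)\ge\Big(0.941-26\sqrt{\max\{f(D_M)/M,\ \eta\}}\Big)\,\Gamma_M .
$$

The correction depends on the correlation function only through the information gained per run. This quantity tends to zero as $M$ grows, for every fixed $K$ and $\tau$.

## 4 Mutual information with two nuggets

### 4.1 MICE algorithm

We consider MICE started from the empty design, with all unused grid points as candidates. The estimates $\hat K_t$ are correlation functions and may depend arbitrarily on the data.

> **MICE algorithm (Beck and Guillas [1]):**
>
> **Require:** grid $F$, nuggets $\tau^2$ and $\tau_s^2$, design size $M$. Set $t=0$.
>
> **Step 1.** Form an estimate $\hat K_t$ of the correlation function.
>
> **Step 2.** Choose $x_{t+1}\in F\setminus D_t$ to maximize
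> $$\frac{\tau^2+q_{D_t}(x;\hat K_t,\tau)}{\tau_s^2+q_{F\setminus(D_t\cup\{x\})}(x;\hat K_t,\tau_s)}.\tag{2}$$
>
> **Step 3.** Run the simulator at $x_{t+1}$ and increase $t$ by one. Return to Step 1 if $t<M$.
>
> **Output:** $D_M$.

Both variances in (2) include the nugget. With this convention, half the logarithm of (2) is exactly the increment of $MI$ when $\hat K_t=K$ and $\tau_s=\tau$.

The variance formula in [1] can also be read with the two leading nuggets in (2) omitted. That version has no constant-factor guarantee on fine grids. To see this, let $Y$ take independent constant values on $M+1$ disjoint intervals, one of which is more than $1+M/\tau^2$ times as long as each of the others. An interval with $n$ observations has $q=\tau^2/(n+\tau^2)$. On a fine regular grid, all $M$ points are therefore placed in the long interval. This gives $MI\le\frac12\log(1+M/\tau^2)$, whereas $OPT$ tends to $\frac M2\log(1+\tau^{-2})$. We use (2) throughout.

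### 4.2 Near-optimality of MICE

We allow either of two conditions on the estimates. The first is the one used in (1).

* **(A)** $|\hat K_t(x,x')-K(x,x')|\le\alpha$ for all $t,x,x'$. In this case put
$$a=\frac{\alpha(M+\tau^2)}{\min\{\tau^2,\tau_s^2\}},\qquad \eta=(1+4a)^3-1.$$
* **(B)** For some $\chi\ge1$, the kernels $\chi\hat K_t-K$ and $\chi K-\hat K_t$ are positive semidefinite for all $t$. In this case put $\eta=\chi^2-1$.

A known correlation function gives $\eta=0$.

We say that a statement holds *on fine grids* if, for some $\delta>0$, it holds for all grids of mesh width $\delta$, all admissible estimates and all ways of breaking ties. The width $\delta$ may depend on $M$ and on the other fixed quantities in the statement.

**Theorem 2.** *In the setting of Section 2, assume (A) or (B). Let $M\ge1$ and $\varepsilon>0$, and put $\omega=\max\{2\,OPT/M,\eta\}$. On fine grids, MICE satisfies*

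$$
MI(D_M)\ge\max\Big\{0.941-26\sqrt\omega,\ \ 1-\Big(1-\frac1{(1+\eta)M}\Big)^M\Big\}\,OPT-\varepsilon .
$$

**Corollary 1.** *Fix $\mathcal X$, $K$, $\tau$ and $\tau_s$ as in Section 2.*

*(i) Let $\rho<0.941$. Suppose that, as $M\to\infty$, the estimates in the run of size $M$ satisfy (A) with $\alpha=o(1/M)$, or (B) with $\chi\to1$. Then for each sufficiently large $M$, on fine grids,*
$$MI(D_M)\ge\rho\,OPT.$$

*(ii) Under (A), for every $M$ and $\varepsilon>0$, on fine grids,*
$$MI(D_M)\ge(1-1/e)\,OPT-C\alpha^2M^4-\varepsilon,$$
*where $C$ depends only on the nuggets.*

Part (i) improves the constant in (1). Part (ii) improves the order of its penalties at every design size. In particular, nothing is charged for the difference between $\tau^2$ and $\tau_s^2$.

The first coefficient in Theorem 2 exceeds $1-1/e$ only when $\omega$ is below about $1.4\times10^{-4}$. The new constant is thus a result about large designs, and the size required depends on $K$ and $\tau$.

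## 5 Limits of the guarantee

### 5.1 An upper bound on the constant

Continuity alone does not make MICE asymptotically optimal. The constant $0.941$ is within $0.004$ of the best possible.

**Theorem 3.** *For any $\tau,\tau_s>0$ there is a continuous nonnegative correlation function $K$ on $[0,1]$ with the following property. For infinitely many $M$, MICE run with the true $K$ satisfies $MI(D_M)<0.945\,OPT$ on fine grids.*

### 5.2 Errors in the correlation function

**Theorem 4.** *Let $M\ge1$, $0<\alpha<1$ and $\tau,\tau_s>0$. On a union of $2M$ disjoint closed intervals there are continuous correlation functions $K$ and $\hat K$, with $|K-\hat K|\le\alpha$, such that MICE run with $\hat K$ satisfies*
$$MI(D_M)\le\log(1+M/\tau^2)$$
*on fine grids, while $\lim_{\delta\to0}OPT\ge\frac M2\log(1+\alpha/\tau^2)$.*

For fixed nuggets, the ratio tends to zero when $\alpha M/\log M\to\infty$. Theorem 2 gives a positive ratio, uniformly in $K$, when $\alpha M$ is bounded. Its tolerance to uniform errors is therefore optimal up to a logarithm.

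## 6 Conclusion

With a known continuous correlation function and fixed positive nuggets, large MICE designs on fine grids collect at least 94% of the optimal mutual information. The same statement with 94.5% is false. We have not determined the exact constant, and we have not optimized the correction $26\sqrt\omega$. A much smaller correction would be needed for the new constant to apply at the small budgets common in computer experiments.

## Appendix. Proofs of theorems

Choose vectors $v_x$ in a Hilbert space with $\langle v_x,v_{x'}\rangle=K(x,x')/\tau^2$. The map $x\mapsto v_x$ is continuous. For a sequence $x_1,\dots,x_M$, put $A_t=I+\sum_{j\le t}v_{x_j}v_{x_j}^T$. The determinant and matrix inversion lemmas give

$$
f_t:=f(D_t)=\log\det A_t,\qquad q_{D_t}(x)=\tau^2v_x^TA_t^{-1}v_x,
$$

and $f_{t+1}-f_t=\log(1+v_{x_{t+1}}^TA_t^{-1}v_{x_{t+1}})$. Write $d(t)=\max_xv_x^TA_t^{-1}v_x$.

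We use Ruhe's trace inequality [9, Section 9.H]: for positive semidefinite $Q$ and positive definite $A$, both with eigenvalues in decreasing order,

$$
\operatorname{tr}(A^{-1}Q)\ge\sum_i\lambda_i(Q)/\lambda_i(A).\tag{3}
$$

Put $R=1/0.941$, $c=R-1=0.062699\ldots$ and $\varphi(y)=y-1+e^{-y}$. For $y\ge0$ we have $\varphi(y)\ge0$ and $0\le\varphi'(y)\le1$.

**Lemma 1.** *There are Lipschitz functions $b,P$ on $[0,1]$ with the following properties.*

* *$0\le b\le1/2$ and $b(0)=b(1)=0$.*
* *$P$ is nonincreasing, with $P(0)=1$ and $P(1)=0$.*
* *The function $\kappa=b'-P'$ satisfies $0\le\kappa\le R$ almost everywhere.*
* *Every bounded measurable $u\ge0$ satisfies*

$$
\varphi\Big(\int Pu\Big)+\int(\kappa u-bu^2)\le R\int u.\tag{4}
$$

**Proof.** Put $b_1=\frac12e^{1/2-2R}$. For $z\ge1$, define

$$
\beta(z)=b_1z^{-2}e^{-2c(z-1)},\qquad s(z)=\int_z^\infty2\beta(z')\,dz'.
$$

Let $s_1=s(1)$, $s_2=s_1+(\frac12-b_1)/R$ and $s_3=s_2+1/(2R)$.

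We first check that $s_3<1$. With $J(c)=\int_1^\infty z^{-2}e^{-2c(z-1)}dz$, this is equivalent to $b_1(2RJ(c)-1)<c$. Since $c>1/16$, we have $b_1<\frac12e^{-13/8}<0.09846$ and

$$
J(c)<J(1/16)=1-\tfrac18e^{1/8}E_1(1/8)<0.77006 .
$$

Here $E_1$ is the exponential integral. We used $e^{1/8}>1.13314$ and $E_1(1/8)>1.62342$. The latter follows from the alternating series bound

$$
E_1(x)>-\gamma_E-\log x+x-x^2/4+x^3/18-x^4/96\qquad(0<x<1),
$$

where $\gamma_E$ is Euler's constant. Hence

$$
b_1(2RJ(c)-1)<0.09846\,(2.1254\cdot0.77006-1)<0.06269<c .
$$

On $(0,s_1]$ set $b(s(z))=\beta(z)$, and set $b(0)=0$. Then $b'=c+1/z$ on this interval. Continue $b$ with slope $R$ on $[s_1,s_2]$, where it rises to $1/2$, and with slope $-R$ on $[s_2,s_3]$, where it falls to zero. Set $b=0$ on $[s_3,1]$. Let $P=1$ on $[0,s_2]$ and $P=2b$ on $[s_2,1]$. Then $\kappa=c+1/z$ on $(0,s_1)$, $\kappa=R$ on $(s_1,s_3)$, and $\kappa=0$ afterwards. The first three properties follow.

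For (4), put $\ell=\int Pu$ and $\theta=e^{-\ell}\in(0,1]$. Since $\varphi(\ell)=(1-\theta)\ell-(1-\theta+\theta\log\theta)$, we must show that

$$
\int\Big[\big((1-\theta)P+\kappa-R\big)u-bu^2\Big]\le1-\theta+\theta\log\theta.\tag{5}
$$

We maximize the integrand over $u\ge0$ at each point. On $(0,s_1)$ the coefficient of $u$ is $1/z-\theta$, and $|ds|=2b\,|dz|$. This interval contributes at most

$$
\frac12\int_1^{1/\theta}(1/z-\theta)^2dz=\frac{1-\theta^2}2+\theta\log\theta .
$$

The interval $(s_1,s_3)$ contributes at most

$$
(1-\theta)^2\int_{s_1}^{s_3}\frac{P^2}{4b}=(1-\theta)^2\Big(\frac1{4R}\log\frac1{2b_1}+\frac1{8R}\Big)=\frac{(1-\theta)^2}2 .
$$

On $(s_3,1)$ the integrand is nonpositive. The two bounds add up to the right side of (5). ∎

**Proof.** [Theorem 1] Put $r=\sqrt{\max\{f_M/M,\eta\}}>0$. We may assume $r<1/26$, since otherwise the claim is trivial. Define

$$
h=rM,\qquad t_0=25h,\qquad t_1=M-h,\qquad T=t_1-t_0=(1-26r)M .
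$$

Fix a design $S$ with $f(S)=\Gamma_M$. Eigenvalues and traces are taken on the finite-dimensional span of the vectors of $S$ and $D_M$.

*Step 1: continuous time.* Interpolate $A_t$ linearly between integers, and extend $f_t=\log\det A_t$ and $d(t)$ by the same formulas. The function $d$ is continuous and nonincreasing. Let $\gamma_1(t)\ge\gamma_2(t)\ge\cdots\ge0$ be the logarithms of the eigenvalues of $A_t$. They are continuous and nondecreasing in $t$, and their sum is $f_t$.

For an integer $j$ and $j<t<j+1$, put $g=v_{x_{j+1}}^TA_j^{-1}v_{x_{j+1}}$. Then $g\ge d(t)/(1+\eta)$, so

$$
f_t'=\frac g{1+(t-j)g}\ge\frac g{1+g}\ge\frac{d(t)}{1+\eta+d(t)} .
$$

Put $d_0=d(t_0)$ and $\zeta=\eta+d_0$. By monotonicity of $d$,

$$
d(t)\le(1+\zeta)f_t'\quad\text{for almost all }t\ge t_0,\qquad f_{t_0}\ge\frac{t_0d_0}{1+\zeta}.\tag{6}
$$

The second inequality gives $d_0/(1+\zeta)\le f_M/t_0\le r/25<1/650$. As $\eta<1/676$, we obtain

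$$
1+\zeta=\frac{1+\eta}{1-d_0/(1+\zeta)}<1.01.\tag{7}
$$

*Step 2: comparison with later greedy points.* For $s\in[t_0,t_1]$, let a bar denote the average over $[s,s+h]$. Define

$$
u_i(s)=\bar\gamma_i'(s)=\frac{\gamma_i(s+h)-\gamma_i(s)}h,\qquad U=\sum_iu_i,\qquad \tilde d(s)=\frac2{h^2}\int_0^h(h-t)\,d(s+t)\,dt .
$$

Since $d$ is nonincreasing, $\bar d\le\tilde d\le d$. Differentiation gives $\tilde d'=-2(d-\bar d)/h$, and (6) gives $\bar d\le(1+\zeta)U$. Consequently,

$$
d-U\le-\tfrac h2\tilde d'+\zeta U.\tag{8}
$$

The difference $A_{s+h}-A_s$ is a nonnegative combination of operators $v_xv_x^T$ with total weight $h$. By (3),

$$
\sum_i\big(e^{hu_i(s)}-1\big)\le\operatorname{tr}\big(A_s^{-1}(A_{s+h}-A_s)\big)\le h\,d(s).
$$

As $u_i\ge0$, it follows that $U+\frac h2\sum_iu_i^2\le d$. In particular $d\ge U$, and (8) gives

$$
\tilde d'\le-\sum_iu_i^2+\frac{2\zeta}hU.\tag{9}
$$

From now on, integrals are over $[t_0,t_1]$. The identity $U=\bar f'$ and inequality (8) give

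$$
\int U\le f_M-\bar f(t_0),\qquad \int(d-U)\le\tfrac h2d_0+\zeta f_M.\tag{10}
$$

*Step 3: comparison with the optimal design.* Transfer $b,P,\kappa$ from $[0,1]$ to $[t_0,t_1]$ by the increasing affine change of variable, and let $B$ be $T$ times the transferred $b$. Then $0\le B\le T/2$, $B$ vanishes at both ends, and $\kappa=B'-TP'$. Applying (4) to the function $Tu(t_0+T\,\cdot)$ shows that (4) holds on $[t_0,t_1]$ with $B$ in place of $b$.

The measure $dm=-P'\,ds$ is a probability measure. Put

$$
\ell_i=\int Pu_i,\qquad y_i=\int\bar\gamma_i\,dm=\bar\gamma_i(t_0)+\ell_i .
$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $Q=\sum_{x\in S}v_xv_x^T$. By (3),

$$
\sum_i\lambda_ie^{-\gamma_i(t)}\le\operatorname{tr}(A_t^{-1}Q)\le M\,d(t).
$$

Average over $t\in[s,s+h]$, and then over $s$ with respect to $m$. Jensen's inequality and $\bar d\le\tilde d$ give $\sum_i\lambda_ie^{-y_i}\le M\int\tilde d\,dm$.

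The inequality $\log z\le z-1$, applied to $z=(1+\lambda_i)e^{-y_i}$, gives

$$
\log(1+\lambda_i)\le\varphi(y_i)+\lambda_ie^{-y_i}\le\bar\gamma_i(t_0)+\varphi(\ell_i)+\lambda_ie^{-y_i}.
$$

Sum over $i$ and multiply by $T/M\le1$. All terms are nonnegative, so

$$
(1-26r)\Gamma_M\le\bar f(t_0)+\sum_i\varphi(\ell_i)+T\int\tilde d\,dm.\tag{11}
$$

*Step 4: combining the comparisons.* Integration by parts gives

$$
T\int\tilde d\,dm=\int(\kappa-B')\tilde d=\int\kappa\tilde d+\int B\tilde d'.
$$

In the first integral use $\kappa\tilde d\le\kappa U+R(d-U)$ and (10). In the second use (9), $B\le T/2$ and $\int U\le f_M$. The result is

$$
T\int\tilde d\,dm\le\sum_i\int(\kappa u_i-Bu_i^2)+\frac R2hd_0+\Big(R+\frac Th\Big)\zeta f_M .
$$

Insert this into (11), apply (4) to each $u_i$, and use (10):

$$
(1-26r)\Gamma_M\le Rf_M-c\bar f(t_0)+\frac R2hd_0+\Big(R+\frac Th\Big)\zeta f_M .
$$

We have $R+T/h\le1/r$, $\eta\le r^2$ and $f_M\le r^2M$. The last term is therefore at most $rf_M+hd_0$. By (6) and (7),

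$$
c\bar f(t_0)\ge cf_{t_0}\ge\frac{25c}{1.01}hd_0\ge1.55\,hd_0\ge\Big(1+\frac R2\Big)hd_0 .
$$

Thus $(1-26r)\Gamma_M\le(R+r)f_M\le R(1+r)f_M$, and

$$
f_M\ge0.941(1-27r)\Gamma_M\ge(0.941-26r)\Gamma_M .\qquad∎
$$

The next lemma builds on the observation in [8, 1] that a fine grid almost determines the process.

**Lemma 2.** *Fix $M$ and assume (A) or (B). As $\delta\to0$, uniformly over grids, estimates and ties:*

*(i) $\frac12f(D)-o(1)\le MI(D)\le\frac12f(D)$ for all $D\subset F$ of size $M$, and $OPT=\frac12\Gamma_M+o(1)$;*

*(ii) the sequence selected by MICE is $(\eta+o(1))$-greedy for the true $K$.*

**Proof.** Fix $n\ge1$ and $r>0$. Cover $\mathcal X$ by finitely many open balls of radius $r/3$ centered in $\mathcal X$. Since there are no isolated points, we can choose $n+M$ distinct points of $\mathcal X$ in each ball. For small $\delta$, the points chosen in a ball have distinct grid neighbors within $r/3$. Hence, if $G$ is obtained by deleting at most $M$ points from $F$, every $x\in\mathcal X$ has at least $n$ points of $G$ within distance $r$.

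For any finite $G$, any correlation function and any positive nugget,

$$
q_G(x;K,\tau)=\min_w\big\{1-2w^Tk_G(x)+w^TK_Gw+\tau^2\|w\|_2^2\big\}.\tag{12}
$$

Take equal weights on the $n$ nearby points, and use uniform continuity of $K$. Since $n$ and $r$ are arbitrary, the sets $G$ above satisfy

$$
q_G(x;K,\tau)=o(1),\qquad q_G(x;K,\tau_s)=o(1).\tag{13}
$$

(i) Let $\sigma^2C$ be the covariance matrix of $Y_D$ given $Z_{F\setminus D}$. The Gaussian entropy formula gives

$$
2MI(D)=f(D)-\log\det(I+\tau^{-2}C).
$$

By (13), $\operatorname{tr}C=o(1)$, which proves the first assertion. Every tuple in $\mathcal X^M$ can be approximated by distinct grid points, and $f$ is continuous. This proves the second.

(ii) Write $q(x)=q_{D_t}(x;K,\tau)$ and $\hat q(x)=q_{D_t}(x;\hat K_t,\tau)$. The bound $A_t\preceq(1+t/\tau^2)I$ and its analogue for $\hat K_t$ give

$$
q(x),\ \hat q(x)\ge\tau^2/(t+\tau^2).\tag{14}
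$$

Assume (A). Replacing $K$ by $\hat K_t$ changes the expression in braces in (12) by at most $\alpha(1+\|w\|_1)^2$. The minimizer for $q(x)$ satisfies $\|w\|_1^2\le M\|w\|_2^2\le Mq(x)/\tau^2$. Together with (14), this gives

$$
(1+\|w\|_1)^2\le4(M+\tau^2)q(x)/\tau^2 .
$$

Therefore $\hat q\le(1+4a)q$, and by symmetry $q\le(1+4a)\hat q$.

The equal weights used for (13) have $\|w\|_1=1$. All denominators in (2) therefore lie between $\tau_s^2$ and $\tau_s^2+4\alpha+o(1)$. For each $x\in F\setminus D_t$, the selection rule gives

$$
\tau^2+\hat q(x)\le\big(1+4\alpha/\tau_s^2+o(1)\big)\big(\tau^2+\hat q(x_{t+1})\big).
$$

By (14) and $t<M$, we have $\tau^2+\hat q\le(M+\tau^2)\hat q$. Thus $\hat q(x)\le(1+4a+o(1))\hat q(x_{t+1})$, and

$$
q(x)\le(1+\eta+o(1))\,q(x_{t+1}).\tag{15}
$$

Under (B), formula (12) shows that the true and estimated values of $q_G$ differ by a factor of at most $\chi$. By (13), the denominators equal $\tau_s^2+o(1)$. The same argument gives (15) with $1+\eta=\chi^2$.

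Finally, $|\sqrt{q(x)}-\sqrt{q(x')}|\le\tau\|v_x-v_{x'}\|$. Every point of $\mathcal X$ is within $o(1)$ of $F\setminus D_t$, and $q$ is bounded below by (14). Hence (15) extends to all $x\in\mathcal X$. ∎

**Proof.** [Theorem 2] We first apply the argument of [10] to an $\eta$-greedy sequence. Add the points of an optimal tuple to $D_t$ one at a time. Each increases $f$ by at most $\log(1+d(t))$, so

$$
\Gamma_M-f_t\le M\log(1+d(t))\le M(1+\eta)\log\Big(1+\frac{d(t)}{1+\eta}\Big)\le M(1+\eta)(f_{t+1}-f_t).
$$

Iteration gives

$$
f_M\ge\Big[1-\Big(1-\frac1{(1+\eta)M}\Big)^M\Big]\Gamma_M .
$$

By Lemma 2(ii), this bound and Theorem 1 apply to MICE with $\eta+o(1)$ in place of $\eta$. By Lemma 2(i), $f_M=2MI(D_M)+o(1)$ and $f_M\le\Gamma_M=2\,OPT+o(1)$. Both coefficients are continuous, and $\Gamma_M$ does not depend on the grid. The total error is therefore below $\varepsilon$ for small $\delta$. ∎

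**Proof.** [Corollary 1] (i) For each $r>0$, the compact set $\{v_x:x\in\mathcal X\}$ lies within distance $r$ of a subspace of some finite dimension $n$. Hadamard's inequality, in a basis adapted to this subspace, gives

$$
\Gamma_M\le n\log(1+M/\tau^2)+Mr^2 .
$$

Hence $2\,OPT/M\le\Gamma_M/M\to0$. The hypotheses also give $\eta\to0$, so $\omega\to0$. For fixed $M$, $OPT$ tends to $\Gamma_M/2>0$ as $\delta\to0$. The term $\varepsilon$ in Theorem 2 can thus be absorbed into the difference between $0.941$ and $\rho$.

(ii) If $a\le1/(30M)$, then $\eta\le1/(2M)$. The second coefficient in Theorem 2 is then at least $1-1/e$, because $\log\frac{M+1/2}{M-1/2}\ge1/M$. If $a>1/(30M)$, that coefficient is at least

$$
1-e^{-1/(1+\eta)}\ge\frac{1-1/e}{(1+4a)^3}\ge(1-1/e)(1-12a)\ge1-1/e-360Ma^2 .
$$

The claim follows from $a=O(\alpha M)$ and $OPT\le\frac M2\log(1+\tau^{-2})$. ∎

**Proof.** [Theorem 3] *Step 1: construction.* Let

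$$
(\mu_1,g_1)=(15,0),\qquad(\mu_2,g_2)=(10,5/4),\qquad(\mu_3,g_3)=(7,29/16),
$$

and put $H(y)=\max_j(\mu_j/y+g_j)$ for $y\ge1$. This function decreases, and $1\le H\le15$. The maximum is attained by $j=1,2,3$ on $[1,4)$, $[4,16/3)$ and $[16/3,\infty)$, respectively. Let $\mu(y)$ be the corresponding $\mu_j$. Direct integration gives

$$
\int_1^{10}\frac{dy}{\mu(y)}=\frac15+\frac2{15}+\frac23=1,\qquad\int_1^{10}\frac{H(y)}{\mu(y)}\,dy=\log10+\frac{11}8.\tag{16}
$$

Choose positive integers $N_k$ recursively, writing $M_k=N_k^2$ and $n_k=1+\sum_{k'<k}(N_{k'}+M_{k'})$, so that

$$
N_1\ge15\tau^2,\qquad N_{k+1}\ge15M_k,\qquad n_k\log(1+M_k/\tau^2)\le N_k/k .
$$

Take orthonormal vectors $e_0$, $e_{k,i}$ ($1\le i\le N_k$) and $e'_{k,l}$ ($1\le l\le M_k$). The *vectors of level $k$* are

$$
N_k^{-1/2}\big(\sqrt{\mu_j}\,e_{k,i}+\sqrt{g_j}\,e'_{k,l}\big)
$$

for all $i,j,l$. Their squared norms are at most $15/N_k$.

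List these vectors, level by level, as $w^{(1)},w^{(2)},\dots$. On $[2^{-n},2^{1-n}]$, let $w(x)$ move linearly from $0$ to $w^{(n)}$ and back, and put $w(0)=0$. Define

$$
v_x=\big(\tau^{-2}-\|w(x)\|^2\big)^{1/2}e_0+w(x),\qquad K(x,x')=\tau^2\langle v_x,v_{x'}\rangle .
$$

Since $\|w^{(n)}\|\to0$, this is a continuous nonnegative correlation function. Below we take $M=M_k$ and $N=N_k$, omit the index $k$, and let $k\to\infty$.

*Step 2: a good design.* Select $M$ points whose vectors $w(x)$ have level $k$ and $j=3$, using each $i$ exactly $N$ times and each $l$ once. The Gram matrix of these vectors has $N$ eigenvalues equal to $7+g_3/N$ and $M-N$ equal to $g_3/N$. The components along $e_0$ add a positive semidefinite matrix. Hence

$$
\Gamma_M\ge N(\log8+29/16)-O(1).\tag{17}
$$

*Step 3: bounds for the MICE design.* By Lemma 2, MICE is $(1/N)$-greedy on fine grids. Put $y_i(t)=e_i^TA_te_i$ and $H_t=\max_iH(y_i(t))$.

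At each time $t<M$, some $e'_l$ is orthogonal to all vectors selected so far, and so $A_te'_l=e'_l$. Also, $v^TA_t^{-1}v\ge\langle v,e_i\rangle^2/y_i(t)$ for every $v$, by Cauchy–Schwarz. For a candidate with this index $l$, split off its component along $e'_l$ and apply the last inequality to the remainder. Maximizing over $i$ and $j$ gives $d(t)\ge H_t/N$. Therefore

$$
f_M\ge\sum_{t<M}\log\Big(1+\frac{H_t}{N+1}\Big)\ge\frac1N\sum_{t<M}H_t-O(1).\tag{18}
$$

Suppose that $w(x_{t+1})$ is $\sqrt\vartheta$ times a level-$k$ vector with indices $i,j,l$, where $0<\vartheta\le1$. This step increases $y_i$ by $\vartheta\mu_j/N$. Put

$$
G_t=\vartheta\big(\mu_j/y_i(t)+g_j\big)\le H(y_i(t))\le H_t .
$$

For all other steps put $G_t=0$.

Now bound $\log\det A_M$ by the sum of the logarithms of its diagonal entries. The vector $e_0$ and the earlier levels contribute at most $n_k\log(1+M/\tau^2)=o(N)$. The later levels contribute at most $15M/N_{k+1}\le1$. Step $t$ increases the contribution of level $k$ by at most $G_t/N$. Hence

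$$
f_M\le\frac1N\sum_{t<M}G_t+o(N).\tag{19}
$$

Comparing with (18) gives $\sum_t(H_t-G_t)=o(M)$.

*Step 4: the limiting value.* Fix $0<\epsilon<1$. Call a step *regular* if it has level $k$, $\vartheta\ge1-\epsilon$ and $\mu_j\ge\mu(y_i(t)+\epsilon)$.

Every other step has $H_t-G_t\ge\epsilon/10$. This follows from $H_t\ge1$ if one of the first two conditions fails. If the third fails, then either $j=2$ and $y_i<4-\epsilon$, or $j=3$ and $y_i<16/3-\epsilon$. In these cases the term $j-1$ in the definition of $H$ exceeds the term $j$ by $5/y_i-5/4$ or $3/y_i-9/16$, respectively, and both are at least $\epsilon/10$. Thus all but $o(M)$ steps are regular.

If a regular step moves $y_i$ from $y$ to $y^+$, then

$$
\frac{G_t-H(10)}N\le(y^+-y)\,\psi_\epsilon(y),\qquad \psi_\epsilon(y)=\frac{(H(y)-H(10))_+}{(1-\epsilon)\,\mu(y+\epsilon)} .
$$

The function $\psi_\epsilon$ is nonnegative, has bounded variation, and vanishes for $y\ge10$. For each $i$, the intervals $[y,y^+)$ are disjoint and have length at most $15/N$. Their contributions therefore sum to at most $\int_1^{10}\psi_\epsilon+O(1/N)$. The irregular steps contribute $o(N)$ in total. Summing over the $N$ values of $i$ and using (19),

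$$
f_M/N\le H(10)+\int_1^{10}\psi_\epsilon+o(1).
$$

Let $k\to\infty$ and then $\epsilon\to0$. By (16) and (17),

$$
\limsup_{k\to\infty}\frac{f_M}{\Gamma_M}\le\frac{\log10+11/8}{\log8+29/16}=0.94492\ldots<0.945 .
$$

All the estimates are uniform over $(1/N)$-greedy sequences, so Lemma 2(i) completes the proof. ∎

**Proof.** [Theorem 4] Divide the intervals into $M$ left intervals and $M$ right intervals. Given a partition of the intervals into classes, consider the process

$$
\sqrt{1-\alpha}\,W_0+\sqrt\alpha\,W_i\quad\text{on class }i,
$$

where the $W_i$ are independent standard normal variables. Define $K$ by making each left interval a class and all the right intervals one further class. Define $\hat K$ with left and right exchanged. Both functions take only the values $1$ and $1-\alpha$, so $|K-\hat K|\le\alpha$.

Suppose that $t<M$ distinct classes of $\hat K$ have each been observed once. Let $V$ be the posterior variance of $\sqrt{1-\alpha}\,W_0$ under $\hat K$, and put $\vartheta=\tau^2/(\alpha+\tau^2)<1$. Conditioning on $W_0$ shows that

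$$
\hat q=\alpha+V\ \text{ on an unvisited class},\qquad \hat q=\vartheta\alpha+\vartheta^2V\le\vartheta(\alpha+V)\ \text{ on a visited class}.
$$

Lemma 2(ii), applied with $\hat K$ as the true correlation function, shows that MICE is $o(1)$-greedy for $\hat K$. By induction, on fine grids it always selects an unvisited class. It therefore selects at most one point on the left.

The true matrix $K_{D_M}$ then has rank at most two and trace $M$. By Lemma 2(i),

$$
MI(D_M)\le\tfrac12f(D_M)\le\log(1+M/\tau^2).
$$

A design $S$ with one point in each left interval has $K_S\succeq\alpha I$. Hence $\Gamma_M\ge M\log(1+\alpha/\tau^2)$, and Lemma 2(i) gives the bound on $OPT$. ∎
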